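# The Storage Required for Finite Termination on Homogeneous Functions

Claude

*Autonomous unpublished manuscript*

The conjugate gradient method minimizes a positive definite quadratic in $n$ variables in $n$ steps, however poor the conditioning, and stores only a few vectors. The homogeneous algorithm extends finite termination to a much larger class of functions, but it stores a matrix.

In this paper it is shown that a substantial reduction of this storage has a superpolynomial cost. We consider deterministic methods which keep $S$ real numbers between evaluations and update them by semialgebraic formulas, and we ask for guarantees which do not depend on conditioning. For large $n$ and $S\le n^2/25$, such a method needs $2^{\Omega(n/\sqrt S)}$ exact function and gradient evaluations merely to halve the optimality gap of every convex homogeneous function. This remains true for functions arbitrarily close, in ratio, to quadratics. For the class of all homogeneous functions of degree two and minimum value zero, convex or not, we give a recursive algorithm and a nearly matching lower bound. For a suitable constant $C$ and $Cn\le S\le n^2$, the logarithm of the number of evaluations needed for exact minimization is $n^2/S$, to within a factor $O(\log n)$.

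## 1. Introduction

Jacobson and Oksman [1] observed that, by Euler's identity, each evaluation of a homogeneous function and its gradient gives a linear equation for the minimizer, the degree, and the scaled minimum value. Their algorithm therefore terminates in $n+2$ steps when these equations are independent. Jacobson and Pels [2] added a step size rule which gives convergence to stationary points on general functions. Both versions update a matrix of order $n+2$.

For quadratics, the conjugate gradient method [3] shows that finite termination does not require a matrix. It is natural to ask whether the homogeneous model has a counterpart of that method, with $O(n)$ storage and a polynomial number of evaluations. We prove that it does not, among deterministic methods with semialgebraic updates.

The Main Theorem (Section 5) concerns convex homogeneous functions. It shows that termination in $O(n)$ evaluations requires storage $\Omega(n^2)$, and that termination in polynomially many evaluations requires storage $\Omega(n^2/\log^2 n)$. The same storage is needed for any fixed relative decrease of the optimality gap, even when higher derivatives are supplied. Without convexity, Theorems 1 and 2 determine the exponent of the tradeoff up to logarithmic factors. Table I gives two cases.

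**TABLE I.** Bounds on $\log T$, where $T$ is the number of evaluations needed for exact minimization.$^a$

| Storage $S$ | Lower bound, convex | Lower bound, general | Upper bound, general |
|---|---|---|---|
| $Cn$ | $\Omega(\sqrt n)$ | $\Omega(n/\log n)$ | $O(n)$ |
| $n^{2-\theta}$, $0<\theta<1$ | $\Omega(n^{\theta/2})$ | $\Omega(n^{\theta}/\log n)$ | $O(n^{\theta}\log n)$ |

$^a$ The degree is two, the minimum value is zero, and $C$ is a sufficiently large constant. With storage $O(n^2)$, $T=n+1$ suffices.

Earlier work on storage in convex minimization, prompted by Woodworth and Srebro [4], counts bits and fixes the accuracy. Marsden, Sharan, Sidford, and Valiant [5] proved the first tradeoff, and it was strengthened in [6–8]. These lower bounds on the number of evaluations are polynomial in $n$. Stronger bounds are known for feasibility problems, from Blanchard [9] and from the exponential tradeoffs of Yu and Blanchard [10]. There, however, the answers are separating hyperplanes, which need not be the gradients of one convex function.

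We know of no earlier superpolynomial lower bound caused by limited storage for convex minimization with exact values and gradients. Our model differs from that of [4]: registers hold exact real numbers, and the conditioning is unrestricted. The results therefore neither imply nor follow from those for bits.

Several ideas are borrowed.

- From [5] comes the principle that many independent points near the kernel of a matrix cannot be produced without either storing or rereading its rows.
- The nesting of such arguments is from [9]. Theorem 2, in particular, is close in spirit to the feasibility results.
- The algorithm of Section 3 is an analogue, for Euler's equations, of the recursive cutting plane method of [11].
- Measuring real information by dimension or transcendence degree goes back to [12, 13].

The new device is a way of answering evaluations. We run the method over a field containing infinitesimals and round the normal direction of an ill-conditioned quadratic to its standard part. This rounding is consistent with convexity, and it does not increase the rank of any set of directions. It also prevents the method from extracting the Hessian of the quadratic by small differences.

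## 2. Preliminaries

Let $\mathcal H$ be the class of continuously differentiable functions $F:R^n\to R$ for which there is a point $\beta$ with

$$F(\beta+sh)=s^2F(\beta+h)>0\qquad(s>0,\ h\ne0). \tag{1}$$

Thus $\beta$ is the unique minimizer and $F(\beta)=0$. Let $\mathcal C$ consist of the convex members of $\mathcal H$. Fixing the degree and the minimum value strengthens our lower bounds, but it is an assumption in Theorem 1.

With $g=\nabla F$, Euler's identity reads $2F(x)=(x-\beta)^Tg(x)$. Hence, for $x\ne\beta$, the affine function

$$\ell_x(z)=1+\frac{(z-x)^Tg(x)}{2F(x)} \tag{2}$$

satisfies $\ell_x(x)=1$ and $\ell_x(\beta)=0$.

A set is *semialgebraic* if it is defined by a finite Boolean combination of polynomial equations and inequalities with real coefficients. A map is semialgebraic if its graph is. We use the following standard facts [14, Chapter 2], in which $\mathcal R$ is any real closed field containing $R$.

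(F1) If the conditions defining a semialgebraic set have a solution over $\mathcal R$, they have a real solution (the Tarski–Seidenberg transfer principle).

(F2) The formula defining a semialgebraic map also defines a map over $\mathcal R$. The coordinates of its value at $u$ are algebraic over $R(u)$.

(F3) The Puiseux series in a positive infinitesimal, with coefficients in a real closed field, form a real closed field.

We also use an immediate consequence of linear elimination.

(F4) Suppose that an $n$-vector $a$ is orthogonal to $m$ linearly independent vectors whose coordinates are algebraic over a field $K$. Then $K(a)$ has transcendence degree at most $n-m$ over $K$.

Throughout, $\|\cdot\|$ is the Euclidean norm and $e_n$ is the last coordinate vector.

## 3. Recursive Algorithm

We first show that finite termination is possible with little storage. Choose $1\le b\le n$ and divide the coordinates into $L=\lceil n/b\rceil$ blocks of size at most $b$.

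The subprocedure $\mathrm{CUT}(i,z,h)$ receives values $z$ for blocks $i+1,\dots,L$ and an index $h>i$. Unless it finds $\beta$, it determines an affine function $\ell$ of these blocks alone, such that

$$\ell(z)=1,\qquad \ell(\beta)=0. \tag{3}$$

This function is never stored. Only its gradient with respect to block $h$ is returned.

For $i=0$, evaluate $F(z)$ and $g(z)$. If $F(z)=0$, stop the whole computation. Otherwise take $\ell=\ell_z$ and return block $h$ of $g(z)/(2F(z))$. For $i\ge1$, proceed as follows.

*Step 1.* Set $r=0$.

*Step 2.* Let $u_r$ be the solution of least norm of $1+p_q^T(u-u_q)=0$, $0\le q<r$. In particular, $u_0=0$.

*Step 3.* Compute $p_r=\mathrm{CUT}(i-1,(u_r,z),i)$ and $d_r=\mathrm{CUT}(i-1,(u_r,z),h)$.

*Step 4.* If $p_r$ is not in the span of $p_0,\dots,p_{r-1}$, increase $r$ by one and go to Step 2.

*Step 5.* Write $p_r=\sum_{q<r}c_qp_q$ and return $d_r-\sum_{q<r}c_qd_q$.

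The algorithm is a single call with $i=L$. In that call $z$ is empty, and $h$ and the $d_r$ are omitted.

**Theorem 1.** *For every $F\in\mathcal H$, the algorithm finds $\beta$ within $\frac12(2b+2)^{\lceil n/b\rceil}$ evaluations and stores $O(nb)$ real numbers.*

*Proof.* We show by induction on $i$ that a call which returns determines a function satisfying (3) and not depending on $h$. For $i=0$ this follows from (2).

For $i\ge1$, the two calls in Step 3 refer to the same function $\ell_r$, and

$$\ell_q(u,z)=1+p_q^T(u-u_q).$$

The system in Step 2 is solvable because $p_0,\dots,p_{r-1}$ are independent. Step 5 is reached with $r\le b$.

The function $\ell=\ell_r-\sum_{q<r}c_q\ell_q$ does not involve block $i$, and it vanishes at $\beta$. Its value at $(u_r,z)$ is one, since $\ell_q(u_r,z)=0$ for $q<r$. Neither the $u_q$ nor the $c_q$ depend on $h$. This completes the induction.

For $i=L$ the function $\ell$ would be constant, contradicting (3). The computation must therefore stop at $\beta$.

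Each call makes at most $2b+2$ further calls, and the outermost makes at most $b+1$. Each of the $L$ active calls with $i\ge1$ holds $O(b^2)$ numbers, and its argument $z$ consists of the current vectors $u_r$ of its callers. The two bounds follow. ∎

With $b=n$ this is essentially the method of [1] with known degree and minimum value. With $b=1$ it uses $O(n)$ storage and fewer than $4^n$ evaluations.

## 4. Algorithm Model

An *$(S,T)$-method* consists of an initial state $\sigma_0\in R^S$ and semialgebraic maps $X_t$ and $U_t$. It runs as follows.

*Step 1.* Set $t=1$.

*Step 2.* Set $x_t=X_t(\sigma_{t-1})\in R^n$. If $t=T+1$, output $x_t$ and stop.

*Step 3.* Evaluate $F$ and $g$ at $x_t$, and set $\sigma_t=U_t(\sigma_{t-1},F(x_t),g(x_t))\in R^S$.

*Step 4.* Increase $t$ by one and go to Step 2.

The maps may be discontinuous, may depend arbitrarily on $n$ and $t$, and may contain arbitrary real constants. Temporary storage between evaluations is not counted.

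Between evaluations the method may thus perform any bounded number of arithmetic operations, comparisons, and root extractions. It may also solve linear systems, eigenvalue problems, and quadratic programs exactly. The model contains the algorithm of Section 3 and the usual conjugate gradient and limited-memory variable metric methods, with each line search trial counted as an evaluation. Some restriction on the maps is unavoidable, since interleaving digits would store a whole matrix in one register.

We take the origin as the starting point against which progress is measured.

## 5. Convex Homogeneous Functions

**Main Theorem.** *Let $k=\lfloor\sqrt S\rfloor+1$, and suppose that $4k<n$ and*

$$T<k\,3^{\lfloor (n-1)/(4k)\rfloor}. \tag{4}$$

*For every $(S,T)$-method and every $0<\epsilon<1$, there are $F\in\mathcal C$, with minimizer $\beta$, and a positive definite quadratic $Q(x)=\|B(x-\beta)\|^2$ such that*

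(i) *$F$ is infinitely differentiable away from $\beta$, and $(1-\epsilon)Q\le F\le(1+\epsilon)Q$;*

(ii) *$F(0)=1$, and the method applied to $F$ gives $F(x_t)\ge1-\epsilon$ for $t=1,\dots,T+1$.*

*Proof.* Choose $0<\eta<1$ with $(1-\eta)^4\ge1-\epsilon$ and $(1+\eta)^2\le1+\epsilon$. We run the method over an extension of $R$, show that it makes no progress there, and then construct a real function on which it makes none.

*The field.* Let $A$ be an $n\times n$ matrix of indeterminates, with rows $a_1^T,\dots,a_n^T$. Order the field $R(A)$ in any way and let $E$ be its real closure. Let $\mathcal R$ be the field of Puiseux series in a positive infinitesimal $\delta$ with coefficients in $E$. It is real closed by (F3).

For $u\in\mathcal R$, let $v(u)$ be the lowest exponent of $\delta$ in $u$, with $v(0)=\infty$. For a vector, $v$ is the minimum over the coordinates. If $v(u)\ge0$, write $\bar u\in E$ for the constant term.

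Call $u$ *finite* if $|u|$ is bounded by a real number. There is then a unique real number $\operatorname{st}u$, the standard part of $u$, whose distance from $u$ is less than every positive real number. The standard part preserves sums and products. The two reductions are different: $\bar u$ may involve the indeterminates, whereas $\operatorname{st}u$ is a real constant.

An element with $v(u)<0$ exceeds every element of $E$ in absolute value. Applying this to $u$ and to $1/u$ gives

$$v(u)\ge0\ \text{ if $u$ is finite},\qquad v(u)=0\ \text{ if also }\operatorname{st}u\ne0. \tag{5}$$

*The answers.* Let $B$ be the invertible matrix whose $p$th row is $\delta^pa_p^T$, and put $y(x)=Bx-e_n$. Run the method over $\mathcal R$, and write $y_t=y(x_t)$.

If $\|y_t\|<1-\eta$, we say that the run *succeeds* at step $t$, and we end it. Otherwise define the real unit vector

$$w_t=\operatorname{st}(y_t/\|y_t\|).$$

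Give the method the value and gradient of $x\mapsto(w_t^Ty(x))^2$ at $x_t$, namely

$$(w_t^Ty_t)^2\qquad\text{and}\qquad 2(w_t^Ty_t)B^Tw_t. \tag{6}$$

Since $w_t^Ty_t=(B^Tw_t)^Tx_t-w_t^Te_n$, these answers are polynomials with real coefficients in $x_t$ and $B^Tw_t$.

A *window* is a set $I=\{s+1,\dots,t\}$, possibly empty, of consecutive steps at which answers were given. Let $W(I)$ be the real span of the $w_r$, $r\in I$. Let $P(I)$ be the set of positions which occur as the first nonzero position of a vector in $W(I)$. Reduction to echelon form shows that $|P(I)|=\dim W(I)$.

**Lemma 1.** *Let $I=\{s+1,\dots,t\}$ be a window, let $1\le j<n$, and let $z_1,\dots,z_m$ be among $x_{s+1},\dots,x_{t+1}$. Suppose that there are positive $\lambda_i\in\mathcal R$ such that the vectors $\lambda_iBz_i$ are finite, and their standard parts are linearly independent after coordinates $1,\dots,j$ are deleted. Then*

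$$m\,\bigl|\{1,\dots,j\}\setminus P(I)\bigr|\le S. \tag{7}$$

*If $s=0$, the right side may be replaced by zero.*

*Proof.* Write $P=P(I)$. Let $K$ consist of the elements of $\mathcal R$ which are algebraic over the field generated by $R(\delta)$, the coordinates of $\sigma_s$, and the coordinates of the vectors $B^Tw$, $w\in W(I)$. The transcendence degree of $K$ over $R(\delta)$ is at most $S+n|P|$. By (F2), (6), and induction, the points $x_{s+1},\dots,x_{t+1}$ lie in $K^n$.

Consider the field

$$\bar K=\{\bar u: u\in K,\ v(u)\ge0\}\subset E.$$

If $\bar u_1,\dots,\bar u_d$ are algebraically independent over $R$, then $u_1,\dots,u_d$ are algebraically independent over $R(\delta)$. Indeed, a relation among the $u_i$ could be written with coefficients in $R[\delta]$, not all divisible by $\delta$. Taking constant terms would give a relation among the $\bar u_i$. This classical argument gives

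$$\operatorname{trdeg}_R\bar K\le S+n|P|. \tag{8}$$

For $p\in P$, take $w\in W(I)$ whose first nonzero coordinate is in position $p$ and equals one. The vector $\delta^{-p}B^Tw\in K^n$ has nonnegative order and constant term $a_p$. Hence $a_p\in\bar K^n$ for every $p\in P$.

Next, any nontrivial linear combination of the $z_i$ can be written as

$$z=\rho\sum_i c_i\lambda_iz_i,\qquad \rho>0,\quad \max_i|c_i|=1.$$

The vector $Bz/\rho$ is finite. By the independence hypothesis, its standard part has a nonzero coordinate in some position $q>j$. In particular $z\ne0$, so the $z_i$ are independent. For $p\le j$, (5) gives

$$p+v(a_p^Tz)\ \ge\ v(\rho)\ =\ q+v(a_q^Tz)\ \ge\ q+v(z).$$

Therefore

$$v(a_p^Tz)>v(z)\qquad(p\le j). \tag{9}$$

Form the $n\times m$ matrix with columns $z_i$, and choose an $m\times m$ submatrix whose determinant has the least order $v$. Multiply on the right by the inverse of this submatrix. By Cramer's rule, the result has entries in $K$ of nonnegative order, and it contains an identity submatrix. The constant terms of its columns are thus $m$ independent vectors in $\bar K^n$. By (9), they are orthogonal to $a_1,\dots,a_j$.

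Let $\mu=|\{1,\dots,j\}\setminus P|$, and adjoin the rows of $A$ to $\bar K$. The rows indexed by $P$ are already present. By (F4), each of the $\mu$ missing rows with index at most $j$ raises the transcendence degree by at most $n-m$. Each other row raises it by at most $n$. The resulting field contains $R(A)$, so

$$n^2\le S+n|P|+\mu(n-m)+n(n-|P|-\mu)=S+n^2-m\mu.$$

This is (7). When $s=0$ the state is real, and the term $S$ is absent from (8). ∎

Put $L=\lfloor(n-1)/(4k)\rfloor\ge1$.

**Lemma 2.** *If the run succeeds at step $t$, then $t-1\ge k3^L$.*

*Proof.* For $1\le i\le L$, let $J_i=\{4k(i-1)+1,\dots,4ki\}$. These sets lie in $\{1,\dots,n-1\}$. Define the *$i$-rank* of a window $I$ to be the rank of the vectors $w_r$, $r\in I$, restricted to $J_i$. It is at least $|P(I)\cap J_i|$.

The $i$-rank is subadditive and grows by at most one when a step is added. A window of $i$-rank at least $3k$ can therefore be cut into three windows of $i$-rank at least $k$: end each of the first two as soon as its own rank reaches $k$.

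Suppose that $I$ has $(i+1)$-rank at least $k$. Choose $k$ steps $r\in I$ whose vectors $w_r$ are independent on $J_{i+1}$. Since $\|y_r\|\ge1-\eta$, the vector

$$\frac{Bx_r}{\|y_r\|}=\frac{y_r}{\|y_r\|}+\frac{e_n}{\|y_r\|}$$

is finite, and its standard part agrees with $w_r$ in the first $n-1$ coordinates.

Apply Lemma 1 with $m=k$ and $j=4ki$. At most $S/k<k$ elements of $J_i$ lie outside $P(I)$, so $I$ has $i$-rank at least $3k$. It thus contains three disjoint windows of $i$-rank at least $k$. By induction, every window of $i$-rank at least $k$ has length at least $k3^{i-1}$.

Now suppose that the run succeeds at step $t$. Then $\|Bx_t-e_n\|<1-\eta$, so $Bx_t$ is finite and the last coordinate of its standard part is at least $\eta$. Apply Lemma 1 to $I=\{1,\dots,t-1\}$ with $s=0$, $m=1$, $z_1=x_t$, and $j=n-1$. It follows that $P(I)$ contains $1,\dots,n-1$. Hence $I$ has $L$-rank $4k$, and its length is at least $3\cdot k3^{L-1}$. ∎

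*Return to the real numbers.* By (4) and Lemma 2, the run does not succeed at any of the steps $1,\dots,T+1$. The real unit vectors $w_1,\dots,w_{T+1}$ are therefore defined. Put also $x_0=0$ and $y_0=w_0=-e_n$.

The standard part of $w_r^Ty_t/\|y_t\|$ is $w_r^Tw_t$. Consequently, for $0\le r,t\le T+1$,

$$
\begin{gathered}
\|y_t\|\ge1-\eta,\qquad w_t^Ty_t>(1-\eta)\|y_t\|,\\
w_t^Ty_t>|w_r^Ty_t|\quad\text{whenever } w_r\ne\pm w_t.
\end{gathered}\tag{10}
$$

Hold the real vectors $w_t$ fixed, and regard the entries of $B$ as unknowns. The method, supplied with the answers (6), makes each $x_t$ a semialgebraic function of $B$. Conditions (10), together with $\det B\ne0$, thus define a semialgebraic set of matrices. This set has a point over $\mathcal R$, so by (F1) it has a real point. From now on $B$ denotes that real matrix, and $x_t,y_t$ the corresponding real vectors.

*The function.* Let $\tilde w_1,\dots,\tilde w_M$ list the vectors $w_t$ without repetition up to sign. For $0<\theta\le\eta$, let $\xi_0,\dots,\xi_M$ be independent random variables with mean one and an infinitely differentiable density supported in $[1-\theta,1+\theta]$. Define

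$$N(y)=\mathbf E\max\bigl\{\xi_0(1-\eta)\|y\|,\ \xi_1|\tilde w_1^Ty|,\ \dots,\ \xi_M|\tilde w_M^Ty|\bigr\}. \tag{11}$$

This is a norm, and $(1-\eta)\|y\|\le N(y)\le(1+\eta)\|y\|$.

It is infinitely differentiable near each $y\ne0$. Indeed, terms which vanish at $y$ cannot attain the maximum nearby and may be deleted. The others have the form $\xi_iu_i(y)$ with $u_i$ smooth and positive. The substitution $\zeta_i=\xi_iu_i(y)$ moves all dependence on $y$ into the smooth densities.

There are only finitely many strict inequalities in (10). If $\theta$ is small enough, the term belonging to $w_t$ therefore always attains the maximum in (11) near $y_t$. Thus $N(y)=w_t^Ty$ in a neighborhood of each $y_t$.

Set

$$F(x)=N(Bx-e_n)^2,\qquad \beta=B^{-1}e_n.$$

This function is convex and satisfies (1). Its gradient is homogeneous of degree one about $\beta$, so $F$ is continuously differentiable at $\beta$ as well. Hence $F\in\mathcal C$, and (i) holds.

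The value and gradient of $F$ at $x_t$ are those in (6). By induction, the method applied to $F$ generates exactly the points $x_t$. Finally, $F(0)=1$, and (10) gives $F(x_t)\ge(1-\eta)^4\ge1-\epsilon$. This proves (ii) and completes the proof of the Main Theorem. ∎

*Note.* Near $x_t$, the function $F$ coincides with the quadratic $(w_t^Ty(x))^2$. All its derivatives at $x_t$ are polynomials with real coefficients in $x_t$ and $B^Tw_t$. The same proof therefore applies when the method receives all derivatives up to any fixed order.

**Corollary.** *Suppose that an $(S,T)$-method generates a point with $F(x_t)\le F(0)/2$ for every $F\in\mathcal C$. Fix $C>0$ and $0<\theta\le1$. There is $c>0$, depending only on $C$ and $\theta$, such that for all large $n$:*

(a) *if $T\le Cn$, then $S\ge cn^2$;*

(b) *if $T\le n^C$, then $S\ge cn^2/\log^2n$;*

(c) *if $S\le Cn^{2-\theta}$, then $T\ge2^{cn^{\theta/2}}$.*

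*Proof.* Take $\epsilon<1/2$ in the Main Theorem. Either $4k\ge n$, or $T\ge k3^{n/(4k)-2}$. In (a) this bounds $n/k$ by a constant, and in (b) it gives $n/k=O(\log n)$. In (c), $n/k$ is at least a constant multiple of $n^{\theta/2}$. ∎

## 6. General Homogeneous Functions

Without convexity we can require exact orthogonality in place of (9). The storage demands of nested windows can then be added, which gives a larger exponent.

**Theorem 2.** *Let $S\ge n\ge2$. If an $(S,T)$-method outputs $\beta$ for every $F\in\mathcal H$, then*

$$\log_2(2T)>\frac{(n-1)^2}{20\,S\,(\log_2n+3)}. \tag{12}$$

*Proof.* Take $A$ and $E$ as in Section 5, and now put $y(x)=Ax-e_n$. Run the method over $E$ until $y(x_t)=0$, or until it stops. When $y(x_t)\neq0$, let $i_t$ be the position of its first nonzero coordinate. Answer with the value and gradient of the square of that coordinate of $y(x)$.

Suppose that $y(x_t)\ne0$ for all $t\le T+1$. By (F1), there is a real invertible $A$ which gives the same positions $i_t$. The position $i_t$ depends only on the direction of $y(x_t)$. A partition of unity therefore gives a smooth positive function $\phi$ on the unit sphere which, near each of these finitely many directions, equals the square of coordinate $i_t$. The function

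$$F(x)=\|y(x)\|^2\phi\bigl(y(x)/\|y(x)\|\bigr),$$

extended by zero at $A^{-1}e_n$, belongs to $\mathcal H$ and reproduces the answers. The method fails on it, contrary to hypothesis.

The run over $E$ therefore reaches $x_\tau=A^{-1}e_n$ at some first step $\tau\le T+1$. Regard $i_1,\dots,i_{\tau-1}$ as a word, and put $\nu=n-1$.

Every letter $p\le\nu$ occurs in this word. Otherwise, by (F2), $x_\tau$ would be algebraic over the field generated by $R$ and the rows other than $a_p$. Since $x_\tau\ne0$ and $a_p^Tx_\tau=0$, (F4) would contradict the algebraic independence of the entries of $A$.

*Inversions.* Call $(p,i)$, with $p<i\le\nu$, an *inversion at time $s$* if, after step $s$, the letter $i$ occurs before any occurrence of $p$. The letter $p$ need not occur again. We claim that

$$\text{at every time there are at most $S$ inversions.} \tag{13}$$

List the letters $1,\dots,\nu$ as $p_1,\dots,p_\nu$ in order of first occurrence after $s$, putting last those which do not occur. Define

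$$K_0=R(\sigma_s,a_n),\qquad K_r=K_{r-1}(a_{p_r}).$$

Let $m_r$ be the number of inversions of the form $(p_r,i)$.

All points generated after $s$ and before the next occurrence of $p_r$ are algebraic over $K_{r-1}$. A point $x$ with letter $i\le\nu$ satisfies $a_p^Tx=0$ for $p<i$, and $a_i^Tx\ne0$. Points with distinct letters at most $\nu$ are therefore linearly independent. It follows that $a_{p_r}$ is orthogonal to $m_r$ independent vectors algebraic over $K_{r-1}$. By (F4),

$$n^2\le\operatorname{trdeg}_RK_\nu\le S+n+\sum_{r=1}^{\nu}(n-m_r).$$

This proves (13).

*Nested windows.* Put $D=\lceil\log_2\nu\rceil+2$ and $b=\lceil4S/\nu\rceil$. We maintain a window $I$ and a set $\Lambda$ of letters, all of which occur in $I$. Initially $I$ is the whole word and $\Lambda=\{1,\dots,\nu\}$. As long as $|\Lambda|\ge2Db$, perform the following round.

Call the $2Db$ largest letters of $\Lambda$ *high*, and its other letters *low*. Using first occurrences, cut $I$ into $2D$ consecutive pieces, each containing at least $b$ distinct high letters. Of the first $D$ pieces and the last $D$ pieces, keep the group of smaller total length. Denote its pieces by $I_1,\dots,I_D$.

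Let $\mu_r$ be the number of low letters absent from $I_1\cup\dots\cup I_r$. There is an $r$, $1\le r<D$, with

$$\mu_{r+1}\ge\mu_r/2. \tag{14}$$

Otherwise $\mu_{D-1}\le\mu_1/2^{D-2}<1$, which would force $\mu_D<0$. Replace $I$ by $I_1\cup\dots\cup I_r$, and replace $\Lambda$ by the set of low letters occurring there.

Each round leaves a nonempty window of at most half the previous length. There are thus at most $\log_2T$ rounds. A round discards $2Db$ high letters and $\mu_r$ low letters, and fewer than $2Db$ letters remain at the end. If $\mu$ is the total number of low letters discarded, then

$$\nu<2Db\log_2(2T)+\mu. \tag{15}$$

Let $s$ be the step just before the final window, and consider any one round. The final window lies in that round's $I_1\cup\dots\cup I_r$. From step $s+1$ to the end of $I_{r+1}$, at least $b$ high letters occur, while $\mu_{r+1}$ of the discarded low letters do not. By (14), the round supplies at least $b\mu_r/2$ inversions at time $s$.

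Different rounds supply different inversions, because each letter is discarded only once. Hence (13) gives $\mu\le2S/b\le\nu/2$. Substituting in (15), and using $b\le5S/\nu$, we obtain

$$\log_2(2T)>\frac{\nu}{4Db}\ge\frac{\nu^2}{20DS}.$$

Since $D\le\log_2n+3$, this proves (12). ∎

Let $T(n,S)$ be the least $T$ for which some $(S,T)$-method minimizes every member of $\mathcal H$ exactly. Take $b$ proportional to $S/n$ in Theorem 1. Together with Theorem 2, this gives absolute constants $c,C>0$ such that

$$\frac{c\,n^2}{S\log n}\le\log\bigl(2T(n,S)\bigr)\le\frac{C\,n^2\log n}{S}\qquad(Cn\le S\le n^2).$$

## 7. Conclusion

Among deterministic semialgebraic methods, the quadratic storage of the homogeneous algorithm is of the optimal order for termination in $O(n)$ evaluations. It is within a factor $O(\log^2n)$ of optimal for termination in polynomially many. These statements hold even for convex functions arbitrarily close to quadratics. The combination of linear storage and rapid finite termination achieved by conjugate gradients therefore does not survive small convex homogeneous perturbations.

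Three questions remain open. For convex functions, the exponent lies between the orders $n/\sqrt S$ and $(n^2/S)\log n$, and we have not closed this gap. The function in the Main Theorem is fitted to the method, so the proof does not cover randomized methods. Finally, we give no bound on the condition number of $B$, and so do not exclude methods with little storage whose cost is polynomial in $n$ and in the logarithm of that condition number.
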